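# The Price of Not Knowing the Attack Density in Frame Sampling with Bounded Irregularities

Claude

*Autonomous unpublished manuscript*

## Abstract

To defeat attacks that insert decoy frames into a video, Li and Wang randomize the sampling times while keeping every gap within a relative error $\varepsilon$ of the nominal period. For small $\varepsilon$, we determine up to absolute constants how robust any such sampler can be against a non-adaptive attacker whose decoys fill at most a fraction $q\le 1/2$ of the attacked footage.

If $q$ is known, the attacker's success probability can be made to decay with exponent $\Theta(\ln(1+\varepsilon/q))$ per period, and no faster. No sampler achieves this for all $q$. On long videos, a square-sum law characterizes the simultaneously achievable exponents, and the best sampler loses a factor $\Theta(\sqrt{\ln(1/\varepsilon)})$. If every clip must be protected, whatever its length and position, the optimal loss is $\Theta\big(\ln(1/\varepsilon)/\sqrt{\ln\ln(1/\varepsilon)}\big)$. An explicit algorithm attains each bound, whereas Li and Wang's sampler loses $\Omega(1/\varepsilon)$.

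## 1. Introduction

Video analysis systems usually process only a few of the frames they receive. Hosseini et al. (2017) showed that a service sampling at a fixed rate can be deceived by placing a decoy image at each sampled location. The decoys take up little of the video, yet the service sees nothing else.

Li and Wang (2020) proposed sampling with period $t$ while perturbing each gap by at most $t_p=\varepsilon t$. Their algorithm, jittering with reflection, misses recurring content with exponentially small probability. They did not study the best possible exponent. That exponent depends on the fraction $q$ of the video filled with decoys, and the attacker chooses $q$ after the sampler has been deployed.

We show that defenses against different values of $q$ compete for the same jitter budget, and we determine the trade-off. The best exponent for a known $q\le1/2$ has order $\ln(1+\varepsilon/q)$. The table gives the factor by which a single sampler falls short of this benchmark at its worst $q\le 1/2$, where $L=\lfloor\log_2(1/\varepsilon)\rfloor$.

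| Sampler | Long videos | All clips |
|---|---|---|
| Jittering with reflection, any jitter distribution | $\Omega(1/\varepsilon)$ | $\Omega(1/\varepsilon)$ |
| Every sampler (Theorems 1, 2) | $\Omega(\sqrt L)$ | $\Omega(L/\sqrt{\ln L})$ |
| Algorithm 1, suitably tuned (Theorems 4, 5) | $O(\sqrt L)$ | $O(L/\sqrt{\ln L})$ |

The closest earlier results concern paths that are hard to predict at all scales. Benjamini, Pemantle and Peres (1998) studied the probability of guessing a nearest-neighbor path $k$ steps ahead, given the worst possible history. Häggström and Mossel (1998) and Hoffman (1998) showed that, for decreasing $f$, this probability can be $O(1/(kf(k)))$ exactly when $\sum_j f(2^j)<\infty$. Drucker (2013) and Qiao and Valiant (2019) showed that the average of a bounded sequence of length $n$, over a window of the predictor's choice, can be predicted with optimal squared error $\Theta(1/\ln n)$. We borrow their use of orthogonality between scales and of bounded martingales on a binary tree. These works concern a single prediction. Our attacker must cover an entire stretch of the path, may use arbitrary measurable sets, and may exploit exponentially unlikely events.

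The benchmark for a single $q$ reflects the metric entropy of Lipschitz functions (Kolmogorov and Tikhomirov, 1959). Matt, Riegler and Voigtlaender (2026), extending Grohs, Klotz and Voigtlaender (2023), construct measures on general convex sets that are spread out at all small scales. For Lipschitz functions on an interval, their theorem gives balls of radius $r$ mass at most $\exp(-c_s r^{-s})$ for every $s<1$, and does not address $s=1$. As a by-product, we show that this endpoint fails and find the exact condition that replaces it (Theorem 6).

Our attacker knows the sampling algorithm but does not observe its random choices. We do not optimize constants, so the results describe orders of growth as $\varepsilon\to0$.

Section 2 treats continuous time, and Section 3 treats integer timestamps. Section 4 works out an attack on jittering with reflection, and Section 5 concludes.

## 2. The continuous version

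We first define the model, then construct attacks on every sampler, and then give a sampler that matches them. Throughout, $\varepsilon=t_p/t\le1/16$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Uniformity and randomness properties

Li and Wang impose four properties on the random sampling times $a_0,a_1,\dots$

- **U1.** $|a_{i+1}-a_i-t|\le t_p$ for all $i$.
- **U2.** $|a_i-it-o|\le t/2$ for all $i$, where $o$ is a fixed offset.
- **R1.** The probability density of sampling at a given time is finite and bounded away from zero.
- **R2.** Sampling at a given time is asymptotically independent of the distant past, uniformly over histories.

Shift time so that $o=t/2$, and define the *phase* $x_i=a_i/t-i$. Then U1 and U2 become
$$x_i\in[0,1],\qquad |x_{i+1}-x_i|\le\varepsilon .$$
A *sampler* is any random sequence with these two properties. Our attacks assume nothing more. Our constructions also satisfy R1 and R2.

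A *clip* of length $n$ is a set of periods $W=\{w,\dots,w+n-1\}$. An *attack of density $q$* on $W$ is a family of Borel sets $G_i\subseteq[0,1]$, the decoy locations, whose measures satisfy $\sum_{i\in W}|G_i|\le qn$. It *succeeds* if $x_i\in G_i$ for all $i\in W$. This is the event, bounded by Li and Wang, that no sample meets the remaining content.

Let $F(n,q)$ be the supremum of the success probability over all clips of length $n$ and all attacks of density $q$. For $0<q\le1/2$, define
$$\lambda_{\rm long}(q)=\liminf_{n\to\infty}\frac{-\ln F(n,q)}{n},\qquad \lambda_{\rm clip}(q)=\inf_{n\ge1}\frac{-\ln F(n,q)}{n},\qquad \Lambda(q)=\ln\Big(1+\frac\varepsilon q\Big).$$
Both exponents are nonincreasing in $q$, and $\lambda_{\rm clip}\le\lambda_{\rm long}$. The losses in the table are $\sup_q\Lambda(q)/\lambda_{\rm long}(q)$ and $\sup_q\Lambda(q)/\lambda_{\rm clip}(q)$. We always have $\Lambda(q)\le\varepsilon/q$, and $\Lambda(q)\ge(\ln2)\varepsilon/q$ when $q\ge\varepsilon$.

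### 2.2 Insecurity statements and proofs

Every $G_i$ constructed in this subsection is an interval. Theorems 1 and 2 therefore hold even if $F$ is defined using only such attacks.

Let $\mathcal L$ be the set of $1$-Lipschitz functions on $[0,1]$ that vanish at both endpoints, with the supremum norm. The first lemma says that each such function is cheap to describe at most scales. Its proof combines multiscale coding in the style of Birman and Solomjak (1967) with a frequency envelope (Tao, 2001).

**Lemma 1.** *There are an absolute constant $C_0\ge1$, Borel maps $\eta_m:\mathcal L\to[0,\infty)$, and sets $\mathcal N(m,\eta)\subset C[0,1]$, for integers $m\ge0$ and reals $\eta>0$, such that:*

1. *$\sum_m\eta_m(f)^2\le C_0$ for every $f\in\mathcal L$.*
2. *$\mathcal N(m,\eta)$ has at most $\exp(C_02^m)$ elements.*
3. *If $\eta_m(f)\le\eta$, then $f$ is within $\eta2^{-m}$ of an element of $\mathcal N(m,\eta)$.*

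*Proof.* For an interval $I$, let $T_I(u)=\operatorname{dist}(u,\mathbb R\setminus I)$. Expand $f=\sum_I d_IT_I$ over the dyadic subintervals of $[0,1]$. This is the integral of the Haar expansion of $f'$. Hence the numbers $e_j=\big(2^{-j}\sum_{|I|=2^{-j}}d_I^2\big)^{1/2}$ satisfy $\sum_je_j^2\le1$. Set
$$\eta_m(f)=12\sup_{j\ge0}2^{-|j-m|/8}e_j .$$
Since $\sum_{r\in\mathbb Z}2^{-|r|/4}<12$, we have $\sum_m\eta_m(f)^2\le12^3$.

Suppose $\eta_m(f)\le\eta$, and write $r=|j-m|$. For $|I|=2^{-j}$, round $d_I$ toward zero to an integer multiple $z_I\delta_j$ of $\delta_j=(\eta/12)2^{j-m-r/8}$. Since $\sum_{r\in\mathbb Z}2^{-|r|/8}<24$, this changes $f$ by at most $\sum_j\delta_j2^{-j-1}\le\eta2^{-m}$. Let $\mathcal N(m,\eta)$ consist of all functions obtained in this way.

To count them, note that
$$\sum_{|I|=2^{-j}}|z_I|\le\sum_{|I|=2^{-j}}z_I^2\le \frac{2^je_j^2}{\delta_j^2}\le B_j:=2^{2m-j+r/2}.$$
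Separating positive and negative parts, there are at most $\binom{2^{j+1}+\lfloor B_j\rfloor}{2^{j+1}}$ choices at scale $j$. We use $\ln\binom{a+b}{a}\le a\ln(e+eb/a)$, whose right side increases in both $a$ and $b$. For $j<m$, take $a=2^{m-r+1}$ and $b=B_j=2^{m+3r/2}$. For $j\ge m$, take $a=B_j=2^{m-r/2}$ and $b=2^{m+r+1}$. In both cases the logarithm of the number of choices is at most $C(r+1)2^{m-r/2}$. The sum over $j$ is at most $C2^m$. ∎

For a random element $f$ of $\mathcal L$, define
$$H(r)=-\ln\sup_{h\in C[0,1]}\mathrm P(\|f-h\|\le r).$$

**Lemma 2.** *Let $0<\rho\le1$ and $r_k=\rho2^{-k}$. Every random element of $\mathcal L$ satisfies $\sum_{k\ge1}(r_kH(r_k))^2\le C$.*

*Proof.* Put $\bar\eta_m=(\mathrm E\,\eta_m(f)^2)^{1/2}$, so that $\sum_m\bar\eta_m^2\le C_0$. Let $m_k$ be the least $m\ge0$ with $r_k2^m\ge2\bar\eta_m$. By Markov's inequality, $\eta_{m_k}(f)\le r_k2^{m_k}$ with probability at least $3/4$. By Lemma 1, this event is covered by at most $\exp(C_02^{m_k})$ balls of radius $r_k$. Therefore $H(r_k)\le(C_0+1)2^{m_k}$.

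If $m_k=m\ge1$, minimality gives $r_k2^m<4\bar\eta_{m-1}$. Summing a geometric series for each value of $m$, we obtain
$$\sum_k(r_k2^{m_k})^2\le\frac13+\frac43\sum_{m\ge1}16\,\bar\eta_{m-1}^2\le C.\qquad∎$$

**Theorem 1.** *Every sampler satisfies the following.*

*(a) The square-sum law: $\displaystyle\sum_{k\ge1}\big(2^{-k}\lambda_{\rm long}(2^{-k})\big)^2\le C\varepsilon^2$.*

*(b) $\lambda_{\rm long}(q)\le C\Lambda(q)$ for all $q\in(0,1/2]$.*

*(c) $\lambda_{\rm long}(q)\le C\Lambda(q)/\sqrt L$ for some $q\in[\varepsilon,1/4]$.*

*Proof.* (a) Interpolate $x_0,\dots,x_{n-1}$ linearly, and extend linearly to zero at $-1/\varepsilon$ and at $n-1+1/\varepsilon$. The result is $\varepsilon$-Lipschitz on an interval of length $R/\varepsilon$, where $R=\varepsilon(n-1)+2$. Rescaling this interval to $[0,1]$ and dividing the values by $R$ gives a random element of $\mathcal L$.

A ball of radius $2^{-k}/(2R)$ confines each $x_i$ to an interval of length $2^{-k}$, so it defines an attack of density $2^{-k}$. Lemma 2 with $\rho=1/(2R)$ gives
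$$\sum_{k\ge1}\big(2^{-k}\ln F(n,2^{-k})\big)^2\le C(\varepsilon n+2)^2 .$$
Divide by $n^2$ and apply Fatou's lemma.

(b) For $q\ge\varepsilon$, choose $2^{-k}\in(q/2,q]$. Then $\lambda_{\rm long}(q)\le\lambda_{\rm long}(2^{-k})\le C\varepsilon/q$ by (a). For $q<\varepsilon$, the sequence $(\lfloor x_i/q\rfloor)_{i<n}$ takes at most $(1/q+1)(2\varepsilon/q+3)^{n-1}$ values. Its most likely value defines an attack of density $q$. Hence $\lambda_{\rm long}(q)\le\ln(2\varepsilon/q+3)\le3\Lambda(q)$.

(c) One of the terms with $2\le k\le L$ in (a) is at most $C\varepsilon^2/(L-1)$. Take $q=2^{-k}$. ∎

An attacker who can also choose the clip does considerably better.

**Theorem 2.** *For every sampler there is a $q\in[\varepsilon,1/4]$ with*
$$\lambda_{\rm clip}(q)\le C\,\frac{\sqrt{\ln L}}{L}\,\Lambda(q).$$

*Proof.* By Theorem 1(b), we may assume that $L$ is large. Let $\beta=\inf_{\varepsilon\le q\le1/4}q\lambda_{\rm clip}(q)/\varepsilon$, so that
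$$F(n,q)\le\exp(-\beta\varepsilon n/q)\qquad(n\ge1,\ \varepsilon\le q\le1/4).\tag{1}$$
Set
$$g=\lceil2\log_2L\rceil,\quad D=3g,\quad M=\lfloor L/D\rfloor,\quad\sigma=2/M,\quad\eta=\sqrt{C_0/g}.$$
Then $2^{-g}\le\sigma\eta\le C\sqrt{\ln L}/L$, so it suffices to prove $\beta<14(C_0+1)\sigma\eta$. We build a small deterministic family of attacks, at least one of which succeeds on every phase sequence.

*Step 1: a clip on which the slope barely rises.* Fix a phase sequence. Define the slope of $I=[w,w+n]$ to be $s_I=(x_{w+n}-x_w)/(\varepsilon n)\in[-1,1]$. We use a density increment argument, in the spirit of the local repetition lemma of Feige, Koren and Tennenholtz (2017).

Start with $I=[0,2^L]$. Whenever one of the $2^D$ equal parts of $I$ has slope greater than $s_I+\sigma$, replace $I$ by that part. This cannot happen $M$ times, because $M\sigma=2$. We therefore reach a dyadic interval $I=[w,w+n]$, with $2^D\le n\le2^L$, all of whose $2^D$ parts have slope at most $s_I+\sigma$.

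Let $\bar x:[0,1]\to\mathbb R$ be the linear interpolation of the values $x_{w+nu}$ at the multiples $u$ of $2^{-D}$. Then $|x_{w+i}-\bar x(i/n)|\le\varepsilon n2^{-D}$ for $0\le i\le n$. Define $\Phi$ by
$$\bar x(u)=(1-u)x_w+ux_{w+n}+\sigma\varepsilon n\,\big(u-\Phi(u)\big).\tag{2}$$
By the choice of $I$, the function $\Phi$ is continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(1)=1$. Call such a function a *distribution function*, and extend it by $0$ to the left and by $1$ to the right.

*Step 2: bracketing $\Phi$.* We use the standard rotation of a monotone graph by $45^\circ$. Define $f_\Phi\in\mathcal L$ by
$$f_\Phi\Big(\frac{u+\Phi(u)}2\Big)=\frac{\Phi(u)-u}2\qquad(0\le u\le1).$$
The graph of $\Phi$ over $[0,1]$ consists of the points $(v-f_\Phi(v),\,v+f_\Phi(v))$. By Lemma 1, some $m\in\{g,\dots,2g-1\}$ has $\eta_m(f_\Phi)\le\eta$.

For each $m$ in this range and each $h\in\mathcal N(m,\eta)$, fix in advance a distribution function $\Psi$ with $\|f_\Psi-h\|\le\eta2^{-m}$, if one exists. For the $m$ just found, one of these satisfies $\|f_\Phi-f_\Psi\|\le\delta:=2\eta2^{-m}$. Every point of the graph of $\Phi$ is then within $\delta$, in each coordinate, of a point of the graph of $\Psi$. By monotonicity,
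$$\Psi(u-\delta)-\delta\le\Phi(u)\le\Psi(u+\delta)+\delta.\tag{3}$$
Each real number lies in at most $2\delta n+1$ of the intervals $[i/n-\delta,\,i/n+\delta]$. Also $\delta n\ge2\eta2^g\ge1$. So the average width of (3) over $u=0,1/n,\dots,(n-1)/n$ is at most $4\delta+1/n\le5\delta$.

*Step 3: counting attacks.* Round $x_w$ and $x_{w+n}$ down to multiples of $\varepsilon$ in (2). The rounding and interpolation errors together are at most
$$\varepsilon+\varepsilon n2^{-D}\le2\varepsilon n2^{-3g}\le\sigma\varepsilon n\delta .$$
Thus (2) and (3) place $x_w,\dots,x_{w+n-1}$ in intervals of average length at most $q:=7\sigma\varepsilon n\delta$. The last display gives $q\ge\varepsilon$. Since $\varepsilon n\le1$, we also have $q\le14\sigma\eta2^{-g}\le1/4$.

These intervals, intersected with $[0,1]$, form a successful attack of density $q$. It depends only on $m$, $\Psi$, $I$ and the two rounded values. There are at most $2^{L+1}$ choices for each of the last three. By (1), each attack with parameter $m$ succeeds with probability at most $\exp(-\beta2^m/(14\sigma\eta))$. Since some attack always succeeds,
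$$1\le8^{L+1}\sum_{m=g}^{2g-1}\exp\Big(2^m\Big(C_0-\frac{\beta}{14\sigma\eta}\Big)\Big).$$
If $\beta\ge14(C_0+1)\sigma\eta$, the right side is at most $8^{L+1}g\,e^{-L^2}<1$, a contradiction. ∎

### 2.3 Midpoint jittering with reflection

Our sampler keeps Li and Wang's reflection. It replaces their random walk by a midpoint displacement, as in Lévy's construction of Brownian motion. Displacement is suspended wherever the slope exceeds a barrier.

Let $N=2^J$ satisfy $8/\varepsilon\le N<16/\varepsilon$, so that $L+3\le J\le L+4$. An interval of *level $j$* has the form $[r2^j,(r+1)2^j]$ with $r$ a nonnegative integer. Intervals of level $J$ are called *blocks*. Let $\operatorname{fold}(y)=\operatorname{dist}(y,2\mathbb Z)\in[0,1]$.

> **Algorithm 1: Midpoint jittering with reflection**
>
> **Input:** amplitudes $\alpha_j\in[0,1/8]$ and barriers $b_j\in[1/2,3/4]$ for $1\le j\le J$.
>
> **Output:** a sampled sequence $a_0,a_1,\dots$
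>
> The variables $y_0,U_r,\xi_I,\zeta_i$ are independent and uniform on $[-1,1]$.
>
> 1. Set $y_{(r+1)N}=y_{rN}+U_r$ for $r\ge0$.
> 2. For $j=J,\dots,1$ and each level-$j$ interval $I=[u,v]$:
>    - Compute the slope $s_I=(y_v-y_u)/(\varepsilon2^j)$.
>    - If $|s_I|>b_j$, call $I$ *frozen* and set $d_I=0$. Otherwise set $d_I=\alpha_j\xi_I$.
>    - Set $y_{(u+v)/2}=(y_u+y_v)/2+\varepsilon2^{j-1}d_I$.
> 3. Set $x_i=\operatorname{fold}(y_i+\varepsilon\zeta_i/16)$ and $a_i=(i+x_i)t$.

The algorithm can be run one block at a time, with constant amortized work per sample.

We will use two simple facts. First, if $Y$ is uniform on an interval of length $\ell\le2$, then
$$\mathrm P(\operatorname{fold}(Y)\in G)\le2|G|/\ell,\tag{4}$$
with equality when $\ell=2$. Second, the halves of $I$ have slopes $s_I\pm d_I$. By induction, for **every outcome** and every interval $I'$ of level $j'\ge j$,
$$\text{the average of }(s_I-s_{I'})^2\text{ over the level-}j\text{ intervals }I\subseteq I'\text{ is at most }\sum_{j<h\le j'}\alpha_h^2 .\tag{5}$$

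**Theorem 3.** *Algorithm 1 satisfies U1, U2, R1 and R2. Each $x_i$ is uniform on $[0,1]$, and $(x_h)_{h\le i}$ is independent of $(x_h)_{h\ge i+2N}$.*

*Proof.* Blocks have $|s_I|\le1/(\varepsilon N)\le1/8$. The halves of a frozen interval inherit its slope. The halves of any other interval have slope at most $3/4+1/8$ in absolute value. Hence $|y_{i+1}-y_i|\le7\varepsilon/8$. Step 3 adds at most $\varepsilon/8$ to this difference, and folding is $1$-Lipschitz. This proves U1, and U2 is immediate.

The variable $y_0$ is uniform modulo $2$ and independent of $y_i-y_0$ and $\zeta_i$. So $x_i$ is uniform, which gives R1.

The interval $[i,i+2N]$ contains a block $[rN,(r+1)N]$. Because of $U_r$, the value $y_{(r+1)N}$ modulo $2$ is uniform given everything that determines $(x_h)_{h\le rN}$. The phases from index $(r+1)N$ onward depend only on this value and on fresh variables. This proves the independence, and hence R2. ∎

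Let $\mathcal F_j$ be the $\sigma$-field generated by step 1 and the variables $\xi_I$ of levels above $j$. Let $I$ have level $j$, and let $i$ be an integer in its interior. The dyadic subintervals of $I$ that contain $i$ in their interior form a nested *chain*, starting with $I$. Up to and including the first frozen member, the member of level $j-r$ has slope $s_I+S_r$. Here $S_r$ is a sum of $r$ independent uniform variables on $[-\alpha_h,\alpha_h]$, for $j-r<h\le j$, and these variables are independent of $\mathcal F_j$.

Call $I$ *safe* if, for each such $i$, the chain has a frozen member with conditional probability at most $1/4$ given $\mathcal F_j$. For a clip $W=\{w,\dots,w+n-1\}$, let $\mathcal E_j(W)$ be the event that $[w,w+n]$ contains fewer than $n2^{-j}/4$ safe intervals of level $j$. Note that when $n\ge2^{j+2}$, the level-$j$ intervals contained in $[w,w+n]$ cover at least half of it.

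**Lemma 3.** *For any input to Algorithm 1 and any $q\le1/2$, the following hold.*

*(i) $F(n,q)\le3/4$ for all $n$, and $\lambda_{\rm clip}(q)\ge c\varepsilon$.*

*(ii) If $q\le\varepsilon/512$, then $\lambda_{\rm clip}(q)\ge\Lambda(q)/2$.*

*(iii) If $\varepsilon\alpha_j2^j\ge256q$, an attack of density $q$ on a clip $W$ of length $n$ succeeds with probability at most $2^{-n2^{-j}/8}+\mathrm P(\mathcal E_j(W))$.*

*(iv) If, in addition to the hypothesis of (iii), $\mathrm P(\mathcal E_j(W))\le e^{-n2^{-j}}$ for all clips of length $n\ge2^{j+2}$, then $\lambda_{\rm clip}(q)\ge c2^{-j}$.*

*Proof.* (i) At least $n/3$ indices have $|G_i|\le3/4$. At least $\lceil n/(6N)\rceil$ of them lie in one residue class modulo $2N$. Their phases are independent and uniform, so $F(n,q)\le(3/4)^{\lceil n/(6N)\rceil}$.

(ii) Condition on all the $y_i$. By (4) and the inequality of arithmetic and geometric means, the success probability is at most $\prod_i(16|G_i|/\varepsilon)\le(16q/\varepsilon)^n$. Finally, $(z/16)^2\ge1+z$ for $z=\varepsilon/q\ge512$.

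(iii) Condition on $\mathcal F_j$ and suppose that $\mathcal E_j(W)$ does not occur. Each level-$j$ interval contains at least $2^{j-1}$ integers at distance at least $2^{j-2}$ from both endpoints. Among them choose an $i$ that minimizes $|G_i|$. Since $\sum_i|G_i|\le qn$, this minimum exceeds $16q$ for at most $n2^{-j}/8$ intervals in the clip. So at least $n2^{-j}/8$ safe intervals $I$ have $|G_i|\le16q$ at their chosen index.

Fix such an $I$. Let $\tilde y_i$ be the value that $y_i$ would take, with the same random variables, if freezing were disabled on $I$ and its subintervals. Then $\tilde y_i$ equals $\varepsilon\alpha_jT_I(i)\xi_I$ plus a term independent of $\xi_I$. Given all other variables, it is uniform on an interval of length $2\varepsilon\alpha_jT_I(i)\in[128q,2]$. By (4), the corresponding phase lies in $G_i$ with probability at most $1/4$.

We have $y_i=\tilde y_i$ unless the chain of $i$ has a frozen member. Safety therefore gives $\mathrm P(x_i\in G_i\mid\mathcal F_j)\le1/2$. Given $\mathcal F_j$, phases in the interiors of different level-$j$ intervals are independent, so these bounds multiply.

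(iv) By (iii), $F(n,q)\le2\cdot2^{-n2^{-j}/8}$ for $n\ge2^{j+2}$. The same bound is trivial for smaller $n$. By (i), $F(n,q)^4\le(3/4)^3F(n,q)\le2^{-n2^{-j}/8}$. ∎

For $q>\varepsilon/512$ and $0<\alpha\le1/8$, let $j=j(q,\alpha)$ be the integer with $256q\le\varepsilon\alpha2^j<512q$. Then $j\ge1$, and
$$2^{-j}>\frac{\alpha\varepsilon}{512q}\ge\frac{\alpha\Lambda(q)}{512}.\tag{6}$$
In the next two proofs, it suffices to obtain an exponent of at least $c2^{-j}$. Lemma 3(i) already does so when $j>J$, and Lemma 3(ii) handles $q\le\varepsilon/512$. **We therefore consider only $q>\varepsilon/512$ and $j\le J$.**

**Theorem 4.** *In each of the following cases, some input to Algorithm 1 gives the stated guarantee.*

*(a) For any given $q\in(0,1/2]$: $\lambda_{\rm clip}(q)\ge c\Lambda(q)$.*

*(b) For any given numbers $0\le\ell_k\le\Lambda(2^{-k})$ with $\sum_{k\ge1}(2^{-k}\ell_k)^2\le\varepsilon^2$: $\lambda_{\rm long}(2^{-k})\ge c\ell_k$ for all $k\ge1$.*

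*(c) $\lambda_{\rm long}(q)\ge c\Lambda(q)/\sqrt L$ for all $q\in(0,1/2]$ simultaneously.*

Part (b) shows that, up to constants, Theorem 1(a) and (b) are the only restrictions on the exponents for long videos.

*Proof.* Take $b_j=3/4$ at every level.

(a) Take $\alpha_j=1/8$ for $j=j(q,1/8)$, and set all other amplitudes to zero. All slopes are at most $1/4$ in absolute value, so every interval is safe. Apply Lemma 3(iv) and (6).

(b) Put $\gamma_k=2^{-k}\ell_k/(8\varepsilon)\le1/8$. For the indices under consideration with $\ell_k>0$, put $j_k=j(2^{-k},\gamma_k)$. By (6), $2^{-j_k}>\ell_k/4096$. Let $\alpha_j=\max\{\gamma_k:j_k=j\}$, with an empty maximum equal to zero. Then $\sum_j\alpha_j^2\le1/64$.

Kolmogorov's inequality gives $\mathrm P(\max_r|S_r|>1/4)\le16\sum_j\alpha_j^2\le1/4$. So every interval with $|s_I|\le1/2$ is safe. Blocks have slope at most $1/8$ in absolute value. By (5), the unsafe fraction of any level of any block is therefore at most $(1/64)/(3/8)^2=1/9$, for every outcome.

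Hence $\mathcal E_j(W)$ is impossible when $n\ge4N$. Lemma 3(iii) with $j=j_k$ gives $\lambda_{\rm long}(2^{-k})\ge c2^{-j_k}\ge c\ell_k$.

(c) Since $\ln(1+z)\le\min(z,\sqrt z)$,
$$\sum_{k\ge1}\big(2^{-k}\Lambda(2^{-k})\big)^2\le L\varepsilon^2+\sum_{k>L}\varepsilon2^{-k}\le(L+2)\varepsilon^2 .$$
Apply (b) with $\ell_k=\Lambda(2^{-k})/\sqrt{L+2}$. Other densities follow from monotonicity and $\Lambda(q/2)\le2\Lambda(q)$. ∎

With a fixed barrier, a frozen interval stays frozen at all finer levels, which leaves the clips inside it poorly protected. To protect every clip, we let the barrier recede as the levels become finer. Most of a frozen interval then recovers within $O(\ln L)$ levels. For clips too short to benefit from this recovery, we show that freezing is sufficiently rare.

**Theorem 5.** *Let $g=\lfloor\frac12\log_2J\rfloor$ and $\nu=1/(4J)$. Run Algorithm 1 with*
$$\alpha_j=\alpha:=\nu\sqrt g/8,\qquad b_j=3/4-\nu j .$$
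*Then, for all $q\in(0,1/2]$ simultaneously,*
$$\lambda_{\rm clip}(q)\ge c\,\frac{\sqrt{\ln L}}{L}\,\Lambda(q).$$

*Proof.* Let $j=j(q,\alpha)$. Since $\alpha\ge c\sqrt{\ln L}/L$, by (6) it suffices to verify the hypothesis of Lemma 3(iv). Note that $1\le g\le\sqrt J$ and $\nu g\le1/4$.

The barrier increases as the level decreases. By induction from level $J$ downward, every interval $I$ of level $h$ satisfies
$$|s_I|\le b_h+\alpha.\tag{7}$$

We claim that a level-$j$ interval is safe whenever
$$|s_I|\le b_j-\nu g/2.\tag{8}$$
Indeed, a chain can then have a frozen member only if $|S_r|>\nu g/2+\nu r$ for some $r$. Put $\theta=2\nu/\alpha^2$. For $\xi$ uniform on $[-1,1]$, we have $\mathrm E\,e^{\theta\alpha\xi}\le e^{\theta^2\alpha^2/2}=e^{\theta\nu}$. So both processes $\exp(\theta(\pm S_r-\nu r))$ are supermartingales. The maximal inequality bounds the probability of a frozen member by $2e^{-\theta\nu g/2}=2e^{-64}<1/4$, which proves the claim.

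*Long clips: $n\ge2^{j+g+2}$.* The intervals $I'$ of level $\min(j+g,J)$ inside $[w,w+n]$ cover at least half of it. Each satisfies $|s_{I'}|\le b_j-3\nu g/4$. At level $j+g$, this follows from (7) and $\alpha\le\nu g/4$. At level $J$, it follows from $|s_{I'}|\le1/8$ and $b_j\ge1/2$.

By (5), at least three quarters of the level-$j$ intervals $I\subseteq I'$ have $|s_I-s_{I'}|\le2\alpha\sqrt g=\nu g/4$. These intervals satisfy (8). The clip thus contains at least $\frac38n2^{-j}$ safe intervals for every outcome, and $\mathcal E_j(W)$ is impossible.

*Short clips: $2^{j+2}\le n<2^{j+g+2}$.* The number of level-$j$ intervals in the clip lies between $n2^{-j}/2$ and $n2^{-j}<4\sqrt J$. If $\mathcal E_j(W)$ occurs, one of them violates (8). It then has $|s_I|>3/8$, so its slope differs from that of its block by more than $1/4$.

For a fixed $I$, this difference is a sum of at most $J$ martingale differences, each bounded by $\alpha$. Azuma's inequality and a union bound give
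$$\mathrm P(\mathcal E_j(W))\le8\sqrt J\exp\Big(-\frac1{32J\alpha^2}\Big)=8\sqrt J\,e^{-32J/g}\le e^{-4\sqrt J}\le e^{-n2^{-j}}.\qquad∎$$

Running the midpoint construction to infinite depth shows that Lemma 2 is also sharp.

**Theorem 6.** *Every random element of $\mathcal L$ satisfies $\sum_{k\ge1}(2^{-k}H(2^{-k}))^2\le C$. Conversely, if $\tau_k\ge0$ and $\sum_{k\ge1}(2^{-k}\tau_k)^2\le1$, then some random element of $\mathcal L$ has $H(2^{-k})\ge\tau_k/256-1$ for all $k\ge1$.*

*Proof.* The first statement is Lemma 2 with $\rho=1$. For the converse, we need only consider indices with $\tau_k\ge32$. Choose $j_k\ge0$ with $\tau_k/64<2^{j_k}\le\tau_k/32$. Let $\alpha_j=\sup\{2^{-k}\tau_k/8:j_k=j\}$, with an empty supremum equal to zero. Then $\sum_j\alpha_j^2\le1/64$.

Build $f=\sum_Id_IT_I$ over the dyadic subintervals of $[0,1]$, from longer to shorter. For $|I|=2^{-j}$, freeze $I$ and set $d_I=0$ if the current slope on $I$ exceeds $3/4$ in absolute value. Otherwise set $d_I=\alpha_j\xi_I$. The partial sums lie in $\mathcal L$ and converge uniformly. Their mean square slope is at most $1/64$, so at least half the intervals of each length are unfrozen.

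Condition on the coefficients of intervals longer than $2^{-j_k}$. The values of $f$ at the midpoints of the unfrozen intervals of length $2^{-j_k}$ are then independent. Each is uniform on an interval of length $\alpha_{j_k}2^{-j_k}\ge4\cdot2^{-k}$, so it is within $2^{-k}$ of a prescribed value with probability at most $1/2$. Thus $H(2^{-k})\ge2^{j_k-1}\ln2\ge\tau_k/256$. ∎

In particular, some measure on $\mathcal L$ has $H(r)=\Omega\big(r^{-1}(\ln(1/r))^{-a}\big)$ as $r\to0$ if and only if $a>1/2$.

## 3. The discrete version

Now let $t$ and $t_p$ be positive integers, still with $\varepsilon=t_p/t\le1/16$. A discrete sampler satisfies U1 and has $a_i-it\in\{0,\dots,t-1\}$. An attack of density $q$ marks at most $qnt$ timestamps in a clip of $n$ periods. The exponents are defined as before.

**Theorem 7.** *Theorems 1, 2, 4 and 5 hold in the discrete model when all densities, including the $2^{-k}$, are restricted to $[2\varepsilon,1/2]$. The densities supplied by Theorems 1(c) and 2 now lie in this range. The samplers are obtained by rounding the output of Algorithm 1 down, and they satisfy U1, U2, R1 and R2.*

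*Proof.* A discrete sampler is also a continuous sampler. A phase interval of length $\ell$ contains at most $\ell t+1$ timestamps. So an interval attack of density $q/2$ marks at most $qnt/2+n\le qnt$ timestamps when $q\ge2\varepsilon$. The attacks of Section 2.2 use only intervals, and $\Lambda(q/2)\le2\Lambda(q)$. Theorems 1 and 2 therefore carry over after doubling the density.

Conversely, run Algorithm 1 and output $a_i=it+\lfloor tx_i\rfloor$, noting that $x_i<1$ almost surely. Since $t_p$ is an integer, rounding preserves U1. It also preserves U2, the uniform marginals and the independence in Theorem 3. A discrete attack of density $q$ pulls back to a continuous attack of density $q$ with the same success probability. Theorems 4 and 5 follow. ∎

## 4. An example: attacking jittering with reflection

In Li and Wang's continuous algorithm, $x_0$ is uniform and $x_i=\operatorname{fold}(x_{i-1}+v_i)$. The $v_i$ are independent and symmetric, with $|v_i|\le\varepsilon$. Let $2\varepsilon\le q\le1/2$, and place a decoy at the start of every period, so that $G_i=[0,q]$.

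Define $\psi(x)=\cos(\pi x/(2q))$ on $[0,q]$, and $\psi(x)=0$ for $x>q$. For $x\in[0,q]$ we have $|x+v_i|\le2q\le1$, so $\psi(\operatorname{fold}(x+v_i))\ge\cos(\pi(x+v_i)/(2q))$. By the symmetry of $v_i$,
$$\mathrm E\,\psi\big(\operatorname{fold}(x+v_i)\big)\ge\psi(x)\cos\frac{\pi\varepsilon}{2q}.$$
Iterating, the attack on the first $n$ periods succeeds with probability at least $\mathrm E\,\psi(x_0)\cdot\cos^{n-1}(\pi\varepsilon/(2q))$. Therefore
$$\lambda_{\rm long}(q)\le-\ln\cos\frac{\pi\varepsilon}{2q}\le\Big(\frac{\pi\varepsilon}{2q}\Big)^2 .$$

At $q=1/2$, this falls short of $\Lambda(q)\ge\varepsilon$ by a factor of at least $1/(\pi^2\varepsilon)$, whichever jitter distribution is used. Under the same four properties, Theorem 5 reduces the loss to $O(L/\sqrt{\ln L})$ at every density $q\le1/2$ and on every clip.

## 5. Conclusions

We determined, up to constants, how far frame sampling with bounded irregularities can be improved against non-adaptive insertion attacks of density at most $1/2$. On long videos, the achievable exponents are characterized by the single-density bound together with a square-sum law, and not knowing the density costs a factor $\Theta(\sqrt{\ln(t/t_p)})$. Protecting every clip raises this cost to $\Theta\big(\ln(t/t_p)/\sqrt{\ln\ln(t/t_p)}\big)$. Midpoint jittering with reflection attains the first bound with a fixed barrier and the second with a receding one. The leading constants remain open.
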